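\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\title{Activation Thresholds for a FitzHugh--Nagumo Neuron with Time-dependent Membrane Capacitance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Courdurier, Medina and Paduro proved that a FitzHugh--Nagumo neuron at a stable rest state does not fire if its capacitance varies little or slowly enough. Their bound on the size depends on the time horizon, and their bound on the slope vanishes with the recovery rate $\varepsilon$. We study the actual thresholds, over infinite time, when the equilibrium $(v_*,w_*)$ is unique. (a) For $v_*<-1$ there is a positive critical slope, independent of $\varepsilon$ and of the range of the capacitance. We compute it exactly for nondecreasing capacitances. For general Lipschitz capacitances we give explicit two-sided bounds, whose gap is exponentially small as $v_*\to-1$ if the recovery parameter satisfies $\gamma\le1$. (b) For every $\varepsilon$, one orbit of an explicit planar vector field decides whether the capacitances with values in a given interval can cause firing, up to an arbitrarily small enlargement of the interval. (c) For $-\sqrt3<v_*<-1$, we obtain the exact trade-off between size and slope in the limit $\varepsilon\to0$.
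\end{abstract}

\noindent{\bf Keywords:} FitzHugh--Nagumo equation, variable capacitance, invariant regions, reachable sets.

\noindent{\bf AMS subject classifications 2020:} 37N25, 92C20, 93B03.

\section{Introduction}

The charge stored in a cell membrane is the product of its capacitance and its voltage. A stimulus that changes the capacitance therefore moves the voltage, and it may excite a neuron without injecting current. Courdurier, Medina and Paduro \cite{CMP} studied this mechanism in the following version of the FitzHugh--Nagumo (FHN) model:
\begin{equation}\label{sys}
\left\{\begin{array}{rl}
\frac{d}{dt}(C(t)v)&=f(v)-w,\qquad f(v)=v-v^3/3,\\[2pt]
\frac{d}{dt}w&=\varepsilon(v-\gamma w+\beta).
\end{array}\right.
\end{equation}
Here $v$ is the voltage, $w$ the recovery variable, $C(t)>0$ the capacitance, and $\varepsilon,\beta,\gamma>0$. Throughout the paper we assume $\beta^2/\gamma^2>\frac49(1-1/\gamma)^3$. This means that for constant $C$ there is a unique equilibrium $(v_*,w_*)$, and then $v_*<0$ \cite[Lemma 6]{CMP}. We call it the rest state and write
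\[
m=|v_*|,\qquad a=m^2-1 .
\]

The main theorem of \cite{CMP}, Theorem 1(b), gives two conditions under which a solution starting at rest stays below a level $\Theta>v_*$ on $[0,T]$. The first is that $C$ be uniformly close to a constant for which the rest state is stable. The tolerance comes from Gronwall's inequality and decays exponentially with $T$. The second is that $v_*<-1$, that $C$ be of class $C^1$, and that
\begin{equation}\label{old}
\sup|C'|<\frac{h}{m+h}\min\Big\{\frac a2,\ \varepsilon\gamma\inf C\Big\},\qquad h=\min\Big\{\frac a{2m},\ \Theta-v_*\Big\}.
\end{equation}
This bound tends to zero with $\varepsilon\inf C$. Neither condition has a matching converse. Our aim is to find how large and how abrupt the variations really have to be.

\subsection{Biological motivation}

Changes of capacitance have been proposed as a mechanism for stimulation by ultrasound \cite{PSK} and by infrared light \cite{Shapiro}. In thermal stimulation, the induced current has been observed to follow the rate of heating rather than the temperature \cite{Liu}. A device limits both the range and the speed of the capacitance. It is thus natural to ask whether \emph{any} waveform within given limits, applied for any length of time, activates the cell. We use the class of capacitances of \cite{CMP}, on the half-line.

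\begin{definition}[Admissible capacitances]
A function $C:[0,\infty)\to(0,\infty)$ is admissible if, on each bounded interval, it is right-continuous, continuous except for finitely many jumps, and bounded between positive constants. Given $\Theta_{\rm ap}\in(0,\sqrt3]$, we say that $C$ \emph{fires} if the solution of \eqref{sys} starting at rest satisfies $v(t)\ge\Theta_{\rm ap}$ for some $t\ge0$.
\end{definition}

\subsection{Main results}

For $p,q\in[0,\infty)$, let $\cL(p,q)$ be the set of Lipschitz functions $C:[0,\infty)\to(0,\infty)$ with $-p\le C'\le q$ almost everywhere. A constant slope $c$ replaces the cubic $f(v)$ by $f(v)-cv$. Accordingly, we define
\begin{equation}\label{knee}
\kappa(q)=\min_{v\le0}\,(f(v)-qv)=-\tfrac23\max\{1-q,0\}^{3/2},
\end{equation}
and we let $(v_p,w_p)$ be the solution with $v_p<0$ of
\begin{equation}\label{eqp}
w_p=f(v_p)+pv_p,\qquad \gamma w_p=v_p+\beta .
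\end{equation}
The first result replaces \eqref{old} by a weaker condition and adds a converse.

\begin{theorem}[Conditions on the slope]\label{T1}
Assume $v_*<-1$ and let $p,q\ge0$.
\begin{enumerate}[(a)]
\item Let $\Theta\in(v_*,0]$, put
\[
h=\Theta-v_*,\qquad n=h^2(m-h/3),\qquad \eta=w_*-f(\Theta)-q|\Theta|,
\]
and let $\sigma\in[0,n/h]$. Suppose that $\eta\ge0$ and
\begin{equation}\label{new}
p(m+h)\le\eta+\sigma h+\min\Big\{\gamma(a-\sigma)\eta,\ \frac{n-\sigma h}2\Big\}.
\end{equation}
Then, for every $\varepsilon>0$ and every $C\in\cL(p,q)$ with $\varepsilon\gamma\inf C\ge\sigma$, a solution starting at rest, or close enough to it, satisfies $v(t)<\Theta$ for all $t\ge0$.
\item If $w_p<\kappa(q)$, then for every $\varepsilon>0$ there is a piecewise linear $C\in\cL(p,q)$ for which the solution starting at rest exceeds $\sqrt3$.
\end{enumerate}
\end{theorem}

The minimum in \eqref{new} is nonnegative. Part (a) covers every case of \eqref{old}, as we check in Section \ref{S:compare}. With $\sigma=0$ it puts no restriction on $\varepsilon$ or on the values of $C$. In particular, for $v_*<\Theta\le-1$,
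\begin{equation}\label{simple}
\sup|C'|\le\frac{f(v_*)-f(\Theta)}{2|v_*|}\quad\Longrightarrow\quad v(t)<\Theta\ \text{ for all }t\ge0 .
\end{equation}

To measure how sharp this is, define the critical slope
\[
r_c=\inf\{r\ge0:\ \text{some }C\in\cL(r,r)\text{ fires}\}.
\]
It does not depend on $\varepsilon$, since the scaling $(t,C)\mapsto(\varepsilon t,\varepsilon C)$ removes $\varepsilon$ from \eqref{sys} and preserves slopes. For $v_*<-1$, let $r_1>0$ be the unique root of the algebraic equation $w_r=\kappa(r)$.

\begin{theorem}[The critical slope]\label{T2}
Assume $v_*<-1$, and let $\varepsilon>0$ be arbitrary.
\begin{enumerate}[(i)]
\item Some nondecreasing capacitance with Lipschitz constant at most $q$ fires if and only if
\[
w_*<0\quad\text{and}\quad q>1-\big(\tfrac32|w_*|\big)^{2/3}.
\]
\item Without monotonicity, $0<\dfrac{w_*+2/3}{2|v_*|}\le r_c\le r_1$.
\item There is an absolute constant $b_0>0$ such that, if $\gamma\le1$ and $b:=|v_*|-1\le b_0$, then $r_1=b^2/2+O(b^3)$ and
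\[
r_1-2e^{-1/(12b)}\le r_c\le r_1 .
\]
\end{enumerate}
\end{theorem}

For example, the simulations of \cite{CMP} use $\beta=0.65$ and $\gamma=0.7$. Theorem \ref{T1}, with $\Theta=-1$ and $\sigma=0$, gives $0.0059\le r_c\le0.0063$. The bound \eqref{old} is about $0.0019$ for $\varepsilon=0.08$ and $\inf C=0.4$, and ten times smaller for $\varepsilon=0.008$.

We turn to the size of the variations, and allow arbitrary jumps. Fix $0<C_-<C_+$ and $\Theta>0$. In terms of the charge $u=Cv$ and $z=(u,w)$, system \eqref{sys} reads
\begin{equation}\label{charge}
\frac{dz}{dt}=F(z,C(t)),\qquad F(z,C)=\big(f(u/C)-w,\ \varepsilon(u/C-\gamma w+\beta)\big).
\end{equation}
Let $K$ be the set of points $z$ at which some convex combination of the vectors $F(z,C)$, $C\in[C_-,C_+]$, vanishes. For $z\notin K$ these vectors lie in an open half-plane. Let $G(z)$ be their most clockwise direction, that is, the unit vector among the $F(z,C)/|F(z,C)|$ for which
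\begin{equation}\label{G}
\det\big(G(z),F(z,C)\big)\ge0\qquad\text{for all }C\in[C_-,C_+].
\end{equation}
Put $M(u)=\max_{C\in[C_-,C_+]}f(u/C)$ and $Z_0=(C_-\Theta,M(C_-\Theta))$. Let $\Gamma$ be the maximal backward orbit of $G$ in $\R^2\setminus K$ starting at $Z_0$, stopped if it returns to the line $u=C_-\Theta$.

\begin{theorem}[Exact condition on the size]\label{T3}
Let $\varepsilon>0$, $\Theta>0$ and $0<C_-<C_+$.
\begin{enumerate}[(a)]
\item If $\dist(\Gamma,K)>0$, then for every admissible $C$ with values in $[C_-,C_+]$, a solution starting at rest, or close enough to it, satisfies $v(t)<\Theta$ for all $t\ge0$.
\item If $\dist(\Gamma,K)=0$, then for all $0<\tilde C_-<C_-$ and $\tilde C_+>C_+$ there is a piecewise constant $C$ with values in $[\tilde C_-,\tilde C_+]$ for which the solution starting at rest exceeds $\Theta$.
\end{enumerate}
\end{theorem}

No stability assumption is needed. For the intervals $[C^*-d,C^*+d]$, $0<d<C^*$, the theorem identifies the optimal tolerance in \cite[Theorem 1(b)(i)]{CMP} for infinite time and $\Theta>0$. It is the supremum of the $d$ for which $\dist(\Gamma,K)>0$, or zero if there is no such $d$.

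When recovery is slow, size and slope can be treated together in closed form. For $\omega\in(-2/3,0)$, let $v_L(\omega)<v_M(\omega)$ be the two negative roots of $f(v)=\omega$. For $q\in(0,\infty]$, with $\kappa(\infty)=0$, define
\begin{equation}\label{rho}
\rho(\omega,q)=\exp\int_{v_L(\omega)}^{v_M(\omega)}\frac{dv}{|v|+(f(v)-\omega)/q}\qquad\text{if }\kappa(q)>\omega,
\end{equation}
and $\rho(\omega,q)=\infty$ otherwise. Thus $\rho(\omega,\infty)=v_L(\omega)/v_M(\omega)$.

\begin{theorem}[Trade-off between size and slope]\label{T4}
Assume $-\sqrt3<v_*<-1$, let $q\in(0,\infty]$, and let $V>\sqrt3$ solve $f(-V)=\beta/\gamma$. Consider the admissible capacitances such that
\begin{equation}\label{class}
C_-\le C(t)\le C_+,\qquad C(t_2)-C(t_1)\le q\,(t_2-t_1)\quad\text{for }t_1<t_2 .
\end{equation}
\begin{enumerate}[(a)]
\item Put $\omega=w_*-\varepsilon C_+V/a$. If $\omega>-2/3$ and $C_+/C_-\le\rho(\omega,q)$, then for all these capacitances the solution starting at rest satisfies $v(t)\le v_M(\omega)<0$ for all $t\ge0$.
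\item Fix the ratio $C_+/C_-$. If it is less than $\rho(w_*,q)$, none of these capacitances fires when $\varepsilon C_+$ is small enough. If it is greater than $\rho(w_*,q)$, a single upward ramp (a jump, if $q=\infty$) fires when $\varepsilon C_+$ is small enough.
\end{enumerate}
\end{theorem}

The class \eqref{class} allows any number of downward jumps. So, in the limit of slow recovery, no preparation of the neuron, however long, improves on a single ramp.

We end this section with the facts about equilibria that underlie the definitions above.

\begin{lemma}\label{L:eq}
\begin{enumerate}[(i)]
\item System \eqref{eqp} has exactly one solution with $v_p<0$. It equals $(v_*,w_*)$ for $p=0$, and both components decrease strictly and continuously to $-\infty$ as $p$ grows.
\item Each convex combination $\bar F$ of the fields $F(\cdot,C)$, $C\in[C_-,C_+]$, has exactly one zero, and $\det D\bar F>0$ there. If $u\ge0$ and $\bar F_1(z)=0$, then $\bar F_2(z)>0$.
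\item The set $K$ is compact and connected, lies in $\{u<0\}$, and contains the rest states $(Cv_*,w_*)$, $C\in[C_-,C_+]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $v\le0$ the function $v+\beta-\gamma(f(v)+pv)$ is strictly concave, equals $\beta>0$ at $0$, and tends to $-\infty$. So it has one negative zero, where its derivative is positive. For fixed $v<0$ it increases to $+\infty$ with $p$, which gives the remaining claims.

(ii) Let $A_j$ be the corresponding average of $C^{-j}$. As in \cite[Section 4]{CMP}, Jensen's inequality gives $\nu:=A_3/A_1^3\ge1$. With $y=A_1u$ we have $\bar F=(y-\nu y^3/3-w,\ \varepsilon(y-\gamma w+\beta))$. Where $\bar F_1=0$,
\[
\bar F_2=\varepsilon\,\Pi_\nu(y),\qquad \Pi_\nu(y)=\gamma\nu y^3/3+(1-\gamma)y+\beta .
\]
The only real root of $\Pi_1$ is $v_*<0$, so $\Pi_\nu\ge\Pi_1>0$ on $y\ge0$. By concavity, $\Pi_\nu$ has exactly one negative root, and there $\det D\bar F=\varepsilon A_1\Pi_\nu'>0$.

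(iii) This zero depends continuously on $(A_1,A_3)$, which ranges over a compact convex set. The zero of $F(\cdot,C)$ is $(Cv_*,w_*)$.
\end{proof}

\subsection{Relation to earlier work}

Apart from \cite{CMP}, the closest work is that of Paduro, Chaillet and Sigalotti \cite{PCS}, on an FHN model whose linear coefficient is modulated by a bounded input. They rule out tonic spiking, for small $\varepsilon$, when the lowest frozen equilibrium lies above the highest minimum of the frozen cubics, and they obtain spiking from square waves in the opposite case. Our comparison of $w_p$ with $\kappa(q)$ is the same geometric condition. In our problem, however, the role of $\varepsilon$ is played by $\varepsilon C(t)$, which is driven by the input and need not be small.

For scalar equations, Zhang \cite{Zhang} found the exact trade-off between the total variation and the speed of a forcing that causes tipping, and showed that linear ramps are optimal. Formula \eqref{rho} is the analogue for the voltage equation with $w$ frozen. The additional point in Theorem \ref{T4} is the control of $w$ for all time, with no bound on the total variation of $C$.

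The uniformity in Theorem \ref{T1}(a) was suggested by the velocity bounds for forced damped oscillators that do not depend on the stiffness \cite{Loud,GGGH}. Extreme directions such as $G$, and the set $K$ where they are undefined, are classical tools for planar control systems \cite{But,Dav}. Theorem \ref{T3} uses them to show that, for \eqref{sys}, one specified orbit suffices.

\subsection{Organization of the paper}

Section \ref{S:wp} collects the facts on well-posedness that we need. Theorems \ref{T1}, \ref{T2}, \ref{T3} and \ref{T4} are proved in Sections \ref{S:1}, \ref{S:2}, \ref{S:3} and \ref{S:4}, respectively. The appendix states the classical theorems that we use.

\section{Well-posedness}\label{S:wp}

A solution of \eqref{sys} is a pair $(v,w)$ such that $(Cv,w)$ is an absolutely continuous solution of \eqref{charge}. We use the following facts from \cite[Proposition 8 and its proof, and Corollary 12]{CMP}. Their proofs need only that $C$ be measurable, with values in a compact interval $I\subset(0,\infty)$.
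\begin{itemize}
\item Every bounded set lies in the interior of a rectangle on whose sides all the fields $F(\cdot,C)$, $C\in I$, point strictly inward.
\item On $[0,T]$, solutions of \eqref{charge} exist and are unique. In the uniform norm, they depend continuously on $z(0)$ and on $C\in L^1([0,T];I)$.
\end{itemize}

Two consequences will be used repeatedly. First, the map $z(0)\mapsto z(t)$ is continuous and injective, hence open. If it sends one set into another, it sends the interior of the first into the interior of the second.

Second, non-strict bounds need only be proved for smooth $C$. Extend $C$ by $C(0)$ to $t<0$ and put $C_j(t)=\int C(t+y/j)\chi(y)\,dy$, where $\chi$ is a smooth probability density supported in $[0,1]$. The $C_j$ inherit the bounds on the values and on the difference quotients of $C$. They converge to $C$ at every point, by right-continuity. Hence the solutions $(v,w)$ converge at every time.

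\section{Capacitances with bounded slope: Proof of Theorem \ref{T1}}\label{S:1}

Introduce the time $s=\int_0^t d\tau/C(\tau)$, denote $d/ds$ by a dot, and put $\delta=\varepsilon C$ and $c=dC/dt\in[-p,q]$. Then \eqref{sys} becomes
\begin{equation}\label{fast}
\dot v=f(v)-cv-w,\qquad \dot w=\delta(v-\gamma w+\beta),\qquad\dot\delta=c\,\delta .
\end{equation}
With $X=v-v_*$ and $W=w-w_*$,
\begin{equation}\label{XW}
\dot X=-\varphi(X)+c(m-X)-W,\qquad\dot W=\delta(X-\gamma W),
\end{equation}
where
\[
\varphi(X)=f(v_*)-f(v_*+X)=aX-N(X),\qquad N(X)=X^2(m-X/3).
\]
In the notation of Theorem \ref{T1}(a), we have $0<h\le m$, $n=N(h)$ and $\eta=\varphi(h)-q(m-h)$. The function $N$ is nonnegative on $[-h,h]$ and increasing on $[0,h]$.

\subsection{A region that moves with the capacitance}

We construct a region made of a fixed rectangle and two caps. The caps are arcs of conics, nearly flat for small $\delta$ and nearly elliptic for large $\delta$. Assume $\eta\ge0$, $0\le\sigma\le n/h$ and $\gamma\delta\ge\sigma$. Put
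\[
k=a-\sigma,\qquad \hat k=a+h^2/3,\qquad\hat\eta=\hat kh-\eta=mh^2+q(m-h).
\]
Note that $k\ge\varphi(h)/h\ge\eta/h\ge0$. For $l\ge0$ and $|x|\le h$, let $g_l(x,\delta)$ be the nonnegative root $g$ of
\[
g^2+l(h-x)g=\delta(h^2-x^2).
\]
It is positive for $|x|<h$ and vanishes at $x=\pm h$. Define
\[
\Omega(\delta)=\big\{(X,W):\ |X|\le h,\ \ -\eta-g_k(X,\delta)\le W\le\hat\eta+g_{\hat k}(-X,\delta)\big\}.
\]
The origin is an interior point. The boundary consists of two walls $X=\pm h$, $-\eta\le W\le\hat\eta$, a lower cap and an upper cap.

Near $(x,g)=(\pm h,0)$ the equation of the conic can be solved for $x$. It gives $h-x=O(g^2)$ at one end, and $h+x=lg/\delta+O(g^2)$ at the other. Hence the caps meet the walls either in a $C^1$ way or at convex corners. For smooth $C$ we can therefore apply Theorem \ref{BB}, face by face, to the set
\[
\mathcal S=\{(s,X,W):\ (X,W)\in\Omega(\delta(s))\}.
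\]
The next computation serves for both caps.

\begin{lemma}\label{L:cap}
Let $\dot x=j-y$, $\dot y=\delta(x-\gamma y)$ and $\dot\delta=c\delta$, where $j,c$ are functions of $s$ and $\gamma\delta\ge\sigma$. For constants $l,\eta_0\ge0$ put
\[
g=-y-\eta_0,\qquad e=j+\eta_0,\qquad D=\delta(h+x)-lg,\qquad Q=g^2-(h-x)D .
\]
At a point where $Q=0$, $g\ge0$ and $|x|<h$, we have $0\le D\le\delta(h+x)$ and
\[
\dot Q\le D\big[e-(l+\sigma)(h-x)\big]-\delta(h-x)\big[e+lx+(c+\sigma)(h+x)+\gamma l\eta_0\big].
\]
\end{lemma}

\begin{proof}
Write $\xi=h-x$ and $\zeta=h+x$. The bounds on $D$ follow from $g^2=\xi D$ and $lg\ge0$. We have $Q=g^2+l\xi g-\delta\xi\zeta$, $\dot x=g+e$ and $\dot g=-\delta x-\gamma\delta(g+\eta_0)$. Therefore
\[
\dot Q=-(2g+l\xi)\delta x+(2\delta x-lg)(g+e)-c\delta\xi\zeta-\gamma\delta(2g+l\xi)(g+\eta_0).
\]
Since $g^2=\xi D$ and $2\delta x-lg=D-\delta\xi$, the first three terms add up to
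\[
D(e-l\xi)-\delta\xi(e+lx+c\zeta).
\]
Moreover $(2g+l\xi)(g+\eta_0)=\xi(D+\delta\zeta+l\eta_0)+2g\eta_0$. So the last term is at most $-\sigma\xi D-\delta\xi(\sigma\zeta+\gamma l\eta_0)$.
\end{proof}

From now on $\xi=h-X$, $\zeta=h+X$ and $B=p(m+h)-\eta$. We say that a face of $\mathcal S$ is \emph{not crossed} if the flow points inward or is tangent along it. On a cap this means $\dot Q\le0$.

\begin{proposition}[Walls and upper cap]\label{P:up}
If $B\le(n+\sigma h)/2$, then the walls and the upper cap are not crossed.
\end{proposition}

\begin{proof}
Note that $B\le n\le mh^2$. On the wall $X=h$ we have $\dot X\le-\varphi(h)+q(m-h)+\eta=0$. On the wall $X=-h$, since $-\varphi(-h)=\hat kh+mh^2$,
\[
\dot X\ge\hat kh+mh^2-p(m+h)-\hat\eta=mh^2-B\ge0 .
\]

For the upper cap, apply Lemma \ref{L:cap} with $(x,y)=(-X,-W)$, $l=\hat k$ and $\eta_0=\hat\eta$. Then $e=\hat\eta+\varphi(X)-c(m-X)$ and $0\le D\le\delta\xi$. We use the identity
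\[
\varphi(X)-\hat kX+mh^2=\xi\zeta(m-X/3).
\]
The first bracket in the lemma equals
\[
-\eta+\varphi(X)-\hat kX-c(m-X)-\sigma\zeta\ \le\ B-mh^2+\xi\zeta(m-X/3)-\sigma\zeta .
\]
The second bracket is at least
\[
\hat\eta+\varphi(X)-\hat kX-c(m-h)+\sigma\xi\ \ge\ \xi\big(\zeta(m-X/3)+\sigma\big).
\]
Using $\delta\xi\ge D$ and $\zeta-\xi=2X$, we obtain
\[
\dot Q\le D\,(B-S),\qquad S=mh^2+2X\zeta(m-X/3)+2\sigma\zeta .
\]

It remains to prove $S\ge(n+\sigma h)/2$. For $X\ge0$ this is clear, because $S\ge mh^2$. For $X<0$ we have $0<\zeta<h$ and
\[
S=mh^2-2m\zeta(h-\zeta)-\tfrac23\zeta(h-\zeta)^2+2\sigma\zeta .
\]
The inequality is affine in $\sigma$, so we check it at the two endpoints. For $\sigma=0$,
\[
S\ge\tfrac12mh^2-\tfrac8{81}h^3\ge n/2 .
\]
For $\sigma=n/h$, using $m\ge h$,
\[
S-n=\tfrac13h^3+2m\zeta^2-\tfrac23\zeta\big((h-\zeta)^2+h^2\big)\ge h\big(\tfrac13h^2-\tfrac43h\zeta+2\zeta^2\big)>0 .\qedhere
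\]
\end{proof}

\begin{proposition}[Lower cap]\label{P:low}
On the lower cap, with $|X|<h$, put $g=-W-\eta$, $D=\delta\zeta-kg$ and $\theta=D/(\delta\xi)$. Then
\begin{equation}\label{low}
\dot Q\le\delta\xi\,\big(B-\sigma h-\gamma k\eta-J\big),\qquad J:=N(X)+\theta\,(n-N(X)).
\end{equation}
Moreover $J\ge\min\{N(X),n\}\ge0$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{L:cap} with $(x,y)=(X,W)$, $l=k$ and $\eta_0=\eta$. Now $e=\eta-\varphi(X)+c(m-X)$ and $k+\sigma=a$. Since $\eta+c(m-h)\le\varphi(h)$, the first bracket is at most
\[
\varphi(h)-\varphi(X)-a\xi+c\xi=N(X)-n+c\xi .
\]
The second bracket equals
\[
N(X)+(c+p)(m+h)-(B-\sigma h-\gamma k\eta).
\]
We have $c+p\ge0$ and $0\le D\le\delta\zeta\le\delta(m+h)$, so $cD\le(c+p)\delta(m+h)$. This gives \eqref{low}.

If $X\ge0$, then $N(X)\le n$ and $\theta\ge0$, so $J\ge N(X)$. If $X<0$, then $0\le\theta\le\zeta/\xi<1$, so $J$ is a convex combination of $N(X)$ and $n$.
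\end{proof}

\subsection{Proof of part (a) and comparison with condition \eqref{old}}\label{S:compare}

Condition \eqref{new} says that $B\le\sigma h+\gamma k\eta$ and $B\le(n+\sigma h)/2$. By Propositions \ref{P:up} and \ref{P:low}, no face of $\mathcal S$ is crossed. For smooth $C$, Theorem \ref{BB} shows that the solution map sends $\Omega(\varepsilon C(0))$ into $\Omega(\varepsilon C(t))$. By Section \ref{S:wp}, the same holds for every $C\in\cL(p,q)$ with $\varepsilon\gamma\inf C\ge\sigma$, and interior points go to interior points. Solutions that start near the origin thus satisfy $X<h$, that is, $v<\Theta$. \qed

\medskip
To see that this contains the earlier result, suppose that $r=\sup|C'|$ satisfies \eqref{old}. Take $h$ as in \eqref{old}, the level $v_*+h$, $p=q=r$, and $\sigma=\min\{\varepsilon\gamma\inf C,\,n/h\}$. Since $n\le mh^2\le ah/2$ and $r(m+h)<ah/2$, we have $\eta=ah-n-r(m-h)\ge0$. If $\sigma=\varepsilon\gamma\inf C$, then $r(m+h)<\sigma h$. If $\sigma=n/h$, then $\eta+\sigma h=ah-r(m-h)\ge r(m+h)$. In both cases \eqref{new} holds.

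\subsection{Proof of part (b)}

We construct a piecewise constant $c$ in \eqref{fast}, which corresponds to a piecewise linear $C=\delta/\varepsilon$. A long descent brings the state close to $(v_p,w_p)$, and an ascent then triggers the spike.

We may first decrease $p$. If $w_*<\kappa(q)$, we take $p=0$. Otherwise let $p_0\in[0,p)$ satisfy $w_{p_0}=\kappa(q)$. Then $w_{p_0}>-2/3-p_0$, because $\kappa(q)\ge-2/3$ and $w_*>-2/3$. Taking $p$ slightly larger than $p_0$, we may assume
\begin{equation}\label{pchoice}
-2/3-p<w_p<\kappa(q).
\end{equation}

\emph{The ascent.} Solve \eqref{fast} from $(v,w,\delta)=(v_p,w_p,0)$, so that $w$ and $\delta$ stay constant. With $c=q$ we have $\dot v\ge\kappa(q)-w_p>0$ for $v\le0$, so $v$ becomes positive in finite time. Then switch to $c=0$. Now $\dot v\ge-w_p>0$ on $[0,\sqrt3]$, so $v$ exceeds $\sqrt3$ in finite time. By continuous dependence, there are $\delta_2>0$ and a neighborhood $U$ of $(v_p,w_p)$ such that the same $c$ produces $v>\sqrt3$ from every point of $U\times\{\delta_2\}$. If $p=0$, the proof is complete.

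\emph{The descent.} Start at rest with $\delta(0)$ large, and take $c=-p$. Put $x=v-v_p$ and $y=w-w_p$. The function $f_p(v)=f(v)+pv$ is convex on $v\le0$, and \eqref{pchoice} gives $f_p(-1)<f_p(v_p)$. Hence there is $\lambda>0$ with $x\,(f_p(v)-f_p(v_p))\le-\lambda x^2$ for all $v\le-1$. Let $\delta_1=\max\{\delta_2,(p+2\lambda)/(2\gamma)\}$. As long as $v\le-1$ and $\delta\ge\delta_1$, the energy $E=x^2+y^2/\delta$ satisfies
\[
\dot E\le-2\lambda x^2-(2\gamma\delta-p)\,y^2/\delta\le-2\lambda E .
\]
As $\delta(0)\to\infty$, we have $E(0)\to(v_*-v_p)^2<(1+v_p)^2$. So, for large $\delta(0)$, the voltage stays below $-1$ until $\delta=\delta_1$. This happens at $s=p^{-1}\log(\delta(0)/\delta_1)$, which tends to infinity. The state at that moment therefore tends to $(v_p,w_p)$.

The rest of the descent, from $\delta_1$ to $\delta_2$, takes a fixed time, and $(v_p,w_p)$ is a constant solution during it. So the state lies in $U$ when $\delta=\delta_2$, provided $\delta(0)$ is large enough. We then apply the ascent. \qed

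\section{The critical slope: Proof of Theorem \ref{T2}}\label{S:2}

For $\Theta=-\max\{1-q,0\}^{1/2}$ we have $\eta=w_*-\kappa(q)$. If this is nonnegative, Theorem \ref{T1}(a) with $p=\sigma=0$ shows that no $C\in\cL(0,q)$ fires. If it is negative, Theorem \ref{T1}(b) applies with $p=0$. By \eqref{knee}, this proves (i).

The lower bound in (ii) is \eqref{simple} with $\Theta=-1$. The upper bound follows from Theorem \ref{T1}(b), since $w_r<\kappa(r)$ for $r>r_1$.

To prove (iii), we show that for slopes slightly below $r_1$ the lower cap can fail only when $\delta$ is small, and that the solution is then away from it. Below, $b$ is small and the implied constants are absolute.

\medskip
\emph{Step 1: parameters.} We have $w_*+2/3=b^2+b^3/3$ and $\kappa(r)=-2/3+r+O(r^2)$. From $-2/3<\kappa(r_1)=w_{r_1}<w_*$ we get $r_1=O(b^2)$, and $v_*-v_r=\gamma(w_*-w_r)=O(b^2)$ for $0\le r\le r_1$. Since $f'=O(b)$ on $[v_r,v_*]$, equation \eqref{eqp} gives $w_r=w_*-r+O(b^3)$. Hence $r_1=b^2/2+O(b^3)$.

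Put $\tau=e^{-1/(12b)}$ and $r=r_1-2\tau$. As $\kappa'(r)=\sqrt{1-r}$,
\begin{equation}\label{gap}
w_r-\kappa(r)>\kappa(r_1)-\kappa(r)>\tau .
\end{equation}
We use the region $\Omega(\delta)$ with $p=q=r$, $\sigma=0$ and $\Theta=-\sqrt{1-r}$. Then $k=a$ and
\[
h=b+O(b^2),\quad n=b^2+O(b^3),\quad\eta=w_*-\kappa(r)=\tfrac12b^2+O(b^3),\quad B=O(b^3).
\]
By Proposition \ref{P:up}, the walls and the upper cap are not crossed. We also set
\[
A=v_r^2-1-r=2b+O(b^2),\qquad\delta_0=A^2/8 .
\]
By Section \ref{S:wp}, it suffices to show that, for smooth $C\in\cL(r,r)$, the solution starting at rest remains in $\mathcal S$.

\medskip
\emph{Step 2: the lower cap is not crossed where $\delta\ge\delta_0/2$.} Here $\delta\ge a^2/20$. If $|X|\ge h/2$, then $N(X)\ge n/4$, so $J\ge n/4$. If $|X|\le h/2$, then $N(X)\le n/2$ and $\zeta/\xi\ge1/3$, and there are two possibilities. If $ag\le\delta\zeta/2$, then $\theta\ge\zeta/(2\xi)\ge1/6$. Otherwise, since $g^2=\xi D$,
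\[
\theta=\frac{g^2}{\delta\xi^2}\ge\frac{\delta\zeta^2}{4a^2\xi^2}\ge\frac1{720}.
\]
In all cases $J\ge n/1440$. This exceeds $B=O(b^3)$, so $\dot Q<0$ by \eqref{low}.

\medskip
\emph{Step 3: if the solution lies in $\mathcal S$ on $[0,s]$ and $\delta(s)\le\delta_0/2$, then $w(s)\ge w_r-\tau$.} Put $x=v-v_r$, $y=w-w_r$ and $\ell=y+2\delta x/A$. Since $v<0$ and $c\ge-r$, convexity gives
\[
f(v)-cv\ge f(v)+rv\ge w_r-Ax .
\]
Thus $\dot x\ge-Ax-y$ and $\dot y=\delta(x-\gamma y)$. With $\mu=2\delta/A+\gamma\delta$, this yields
\[
\dot y=\tfrac A2(\ell-y)-\gamma\delta y,\qquad\dot\ell\ge-\big(\tfrac A2-c\big)\ell+\big(\tfrac A2-c-\mu\big)y .
\]
For $\delta\le\delta_0$ we have $A/2-c-\mu>0$. The negative parts $y_-=\max\{-y,0\}$ and $\ell_-=\max\{-\ell,0\}$ then satisfy, almost everywhere,
\[
\dot y_-\le\tfrac A2(\ell_--y_-),\qquad\dot\ell_-\le-\big(\tfrac A2-c\big)(\ell_--y_-)-\mu y_- .
\]
So $\max\{\ell_-,y_-\}$ does not increase while $\delta\le\delta_0$. While $\delta_0/2\le\delta\le\delta_0$ we also have $\mu\ge A/8$, and $L=8\ell_-+7y_-$ satisfies
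\[
\dot L\le-\big(\tfrac A2-8c\big)\ell_--\big(\tfrac A2+8c\big)y_-\le-\tfrac A{32}L .
\]

At time $0$, both $y$ and $\ell$ are positive. If $\delta\le\delta_0$ on $[0,s]$, it follows that $y(s)\ge0$. Otherwise let $s_0<s$ be the last time at which $\delta=\delta_0$, and let $s_1\in(s_0,s]$ be the first later time at which $\delta=\delta_0/2$. Since $\dot\delta\ge-r\delta$, we have $s_1-s_0\ge(\log2)/r$. On $\Omega(\delta_0)$ we have $x=O(b)$ and $y=O(b^2)$, so $L(s_0)\le1$. Consequently
\[
y_-(s)\le L(s_1)\le\exp\Big(-\frac{A\log2}{32\,r}\Big)\le\tau,
\]
because $A/r=(4+O(b))/b$ and $(\log2)/8>1/12$.

\medskip
\emph{Step 4: conclusion.} Suppose that the solution leaves $\mathcal S$, and let $s^*$ be the last time up to which it has remained in $\mathcal S$. If $\delta(s^*)>\delta_0/2$, no face near the point reached at $s^*$ is crossed, by Steps 1 and 2. If $\delta(s^*)\le\delta_0/2$, then Step 3 and \eqref{gap} give $w(s^*)>\kappa(r)$, that is, $W(s^*)>-\eta$. The point is then at positive distance from the lower cap, and again no nearby face is crossed. In both cases Theorem \ref{BB}, applied in a neighborhood of this point, keeps the solution in $\mathcal S$ beyond $s^*$. This is a contradiction. Hence $v\le\Theta<0$ for all time, and $r_c\ge r$. \qed

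\section{Capacitances with bounded range: Proof of Theorem \ref{T3}}\label{S:3}

We first describe the field $G$. It does not vanish. Near a point outside $K$, its polar angle is the minimum over $C\in[C_-,C_+]$ of the angles of $F(z,C)$, which are smooth in $(z,C)$. So $G$ is locally Lipschitz on $\R^2\setminus K$.

\begin{lemma}\label{L:G}
Let $u>0$. Then $G_1<0$ if $w>M(u)$, $G=(0,1)$ if $w=M(u)$, and $G_1>0$ if $w<M(u)$. The orbit $\Gamma$ leaves $Z_0$ into the half-plane $u<C_-\Theta$.
\end{lemma}

\begin{proof}
If $w>M(u)$, then $F_1(z,C)<0$ for all $C$. If $w=M(u)$, then $F_1(z,C)\le0$ for all $C$, with equality for some $C$. By Lemma \ref{L:eq}(ii) that vector points upward, and $(0,1)$ satisfies \eqref{G}.

If $w<M(u)$, some $E=F(z,C)$ has $E_1>0$. Suppose $G_1\le0$. Then $E_1G-G_1E$ is a positive multiple of a convex combination of the $F(z,C)$. Its first component is $0$ and its second is $-\det(G,E)\le0$, contrary to Lemma \ref{L:eq}(ii).

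Finally, $\Gamma$ leaves $Z_0$ vertically downward, and $M$ is locally Lipschitz. So $\Gamma$ enters the region $w<M(u)$, where $u$ decreases in backward time.
\end{proof}

\subsection{Proof of part (a)}

Take a rectangle as in Section \ref{S:wp} with $K$ and $Z_0$ in its interior, and let $P$ be its intersection with $\{u\le C_-\Theta\}$. We construct a closed Jordan domain $\Lambda\subset P$, with $\partial\Lambda\cap K=\emptyset$, that is positively invariant for every $F(\cdot,C)$. By \eqref{G}, along an orbit of $G$ all these fields point to the left or are tangent.

\emph{Case 1: $\Gamma$ meets $\partial P$ again, first at a point $Z_1\ne Z_0$.} By Lemma \ref{L:G}, $Z_1$ is not on the right side of $P$ below $Z_0$, since $G$ points out of $P$ there. At all the other points of $\partial P\setminus\{Z_0\}$, the fields $F(\cdot,C)$ point strictly into $P$.

Follow the orbit of $G$ from $Z_1$ to $Z_0$, and then $\partial P$ counterclockwise from $Z_0$ to $Z_1$. This is a piecewise $C^1$ Jordan curve that avoids $K$. It is $C^1$ at $Z_0$, its interior lies to its left, and its corners are convex. By Theorem \ref{BB}, the closed domain $\Lambda$ that it bounds is positively invariant.

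\emph{Case 2: $\Gamma$ first returns to $\partial P$ at $Z_0$, or never returns.} In the first situation $\Gamma$ is a periodic orbit. In the second it stays in a compact subset of $P\setminus K$, and its $\alpha$-limit set is a periodic orbit by Theorem \ref{PB}. Let $\Lambda\subset P$ be the closed domain bounded by this periodic orbit. If the orbit runs counterclockwise, $\Lambda$ is positively invariant by Theorem \ref{BB}.

The orbit cannot run clockwise. If it did, $\Lambda$ would be positively invariant for $-F(\cdot,C_-)$, and would contain its zero $(C_-v_*,w_*)$ by Theorem \ref{PB}. At a rightmost point $(u,w)$ of $\Lambda$ we would have $G=(0,-1)$. For some $C$, the number $v=u/C$ would then satisfy $f(v)=w$ and $\Pi_1(v)<0$. This forces $v<v_*$, so $u<C_-v_*$, which is impossible at a rightmost point.

\medskip
In both cases, Theorem \ref{PB} shows that $\Lambda$ contains every rest state $(Cv_*,w_*)$. These points belong to $K$, so they are interior to $\Lambda$. The domain is invariant under piecewise constant capacitances with values in $[C_-,C_+]$, and hence under admissible ones, by $L^1$ approximation. Its interior is invariant too, by Section \ref{S:wp}. Thus $u(t)<C_-\Theta$, and $v(t)=u(t)/C(t)<\Theta$, for all $t\ge0$. \qed

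\subsection{Proof of part (b)}

Let $\cR$ be the closure of the set of states $(u,w)$ that can be reached from rest by piecewise constant capacitances with values in $[\tilde C_-,\tilde C_+]$. By continuous dependence, $\cR$ is positively invariant under all measurable capacitances with values in this interval. By rapid switching (the Lie--Trotter formula), it is also invariant under the flows of convex combinations of the corresponding fields.

We claim that $K$ lies in the interior of $\cR$. Let $\bar z=(\bar u,\bar w)\in K\cap\cR$. It is the zero of a convex combination $\bar F$ of fields $F(\cdot,C_i)$ with $C_i\in[C_-,C_+]$. For $\lambda$ close to $1$ the values $C_i/\lambda$ lie in $[\tilde C_-,\tilde C_+]$, and $F((u,w),C_i/\lambda)=F((\lambda u,w),C_i)$. Hence $\cR$ is invariant for the control system
\[
\frac{dz}{dt}=\bar F(\lambda(t)u,w),
\]
first for piecewise constant and then for measurable $\lambda(t)$ close to $1$.

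The linearization at $(\bar z,1)$ has matrix $H=D\bar F(\bar z)$ and input vector $\bar uHe_1$, where $e_1=(1,0)$. It is controllable, since Lemma \ref{L:eq} gives
\[
\det(\bar uHe_1,\ \bar uH^2e_1)=\bar u^2\det H\,\det(e_1,He_1)=\bar u^2\,\varepsilon A_1\det H\ne0 .
\]
By Theorem \ref{LT}, $\cR$ contains a neighborhood of $\bar z$. So $K\cap\cR$ is both open and closed in $K$, and it contains the rest states. Since $K$ is connected, the claim follows.

As $K$ is compact and $\dist(\Gamma,K)=0$, some point $Z\in\Gamma$ lies in $\cR$. Along the compact arc of $\Gamma$ from $Z$ to $Z_0$, let $C(z)$ be the smallest $C\in[C_-,C_+]$ for which $F(z,C)$ has direction $G(z)$. This function is lower semicontinuous, hence measurable, and $|F(z,C(z))|$ is bounded between positive constants on the arc. After a change of time, the arc is therefore a solution of \eqref{charge} with a measurable capacitance. Hence $Z_0\in\cR$.

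So a piecewise constant capacitance leads from rest to a state so close to $Z_0$ that $u>\tilde C_-\Theta$. A final jump to $\tilde C_-$ gives $v>\Theta$. \qed

\section{Slow recovery: Proof of Theorem \ref{T4}}\label{S:4}

Here $-2/3<w_*<0$ and $v_*=v_L(w_*)$. Over times of order $1/\varepsilon$, the recovery variable cannot be treated as a constant. The next lemma shows that, before the voltage changes sign, it can nevertheless decrease only by $O(\varepsilon)$. The reason is that $f$ is convex on $v\le0$.

\begin{lemma}\label{L:w}
Let $C\le C_+$ be admissible. If the solution starting at rest satisfies $v\le0$ on $[0,T]$, then $w\ge w_*-\varepsilon C_+V/a$ on $[0,T]$.
\end{lemma}

\begin{proof}
From $dw/dt\le\varepsilon(\beta-\gamma w)$ and $w_*<0$ we get $w\le\beta/\gamma$. Whenever $u<-C_+V$, we have $v<-V$ and $du/dt=f(v)-w>0$. Since $u(0)>-C_+V$, it follows that $-C_+V\le u\le0$ on $[0,T]$.

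In the notation of Section \ref{S:1}, $du/dt=-aX+N(X)-W$, and $N(X)\ge0$ because $X\le m$. Therefore
\[
\frac d{dt}\Big(W+\frac\varepsilon a u\Big)=\frac\varepsilon a\big(N(X)-(1+a\gamma)W\big)\ge0\qquad\text{whenever }W\le0 .
\]
If $W(t)<0$, let $t_0<t$ be the last zero of $W$ before $t$. Then $W(t)\ge\frac\varepsilon a(u(t_0)-u(t))\ge-\varepsilon C_+V/a$.
\end{proof}

For $\omega\in(-2/3,0)$, let $\psi_\omega$ be the solution on $[C_-,C_+]$ of
\begin{equation}\label{psi}
C\frac{d\psi}{dC}=-\psi+\frac{f(\psi)-\omega}q,\qquad\psi(C_-)=v_L(\omega).
\end{equation}
The right-hand side is positive at $v_L(\omega)$ and at $v_M(\omega)$. It has a zero between them exactly when $\kappa(q)\le\omega$. Hence $\psi_\omega$ is increasing. By separation of variables, $\psi_\omega(C_+)$ is less than, equal to, or greater than $v_M(\omega)$ according as $C_+/C_-$ is less than, equal to, or greater than $\rho(\omega,q)$.

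\medskip
\emph{Proof of (a).} By Section \ref{S:wp} we may assume that $C$ is smooth. Put $\Psi(t)=\psi_\omega(C(t))$. By hypothesis $v_L(\omega)\le\Psi\le v_M(\omega)$, so $f(\Psi)\le\omega$. Since $C'\le q$, equation \eqref{psi} gives
\[
\frac d{dt}(C\Psi)=\frac{C'}q\,\big(f(\Psi)-\omega\big)\ge f(\Psi)-\omega .
\]
As long as $v\le0$, Lemma \ref{L:w} gives $\frac d{dt}(Cv)\le f(v)-\omega$. Also $v(0)=v_*\le v_L(\omega)\le\Psi(0)$. By comparison for the scalar equation $du/dt=f(u/C(t))-\omega$, we have $v\le\Psi\le v_M(\omega)<0$ as long as $v\le0$. By continuity, this holds for all $t\ge0$.

\medskip
\emph{Proof of (b).} If $C_+/C_-<\rho(w_*,q)$, then $\psi_\omega(C_+)<v_M(\omega)$ for $\omega=w_*$, and hence for all nearby $\omega$. So part (a) applies when $\varepsilon C_+$ is small.

Now let $C_+/C_->\rho(w_*,q)$. Take $C(t)=\min\{C_-+qt,C_+\}$ or, if $q=\infty$, a jump from $C_-$ to $C_+$ at $t=C_+$. After dividing $t$ and $C$ by $C_+$, the problem depends only on the fixed ratio and, continuously, on the parameter $\varepsilon C_+$.

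When this parameter is zero, $w\equiv w_*$, and the voltage at the end of the ramp or jump is $\psi_{w_*}(C_+)>v_M(w_*)$. Afterwards it converges to the positive root of $f(v)=w_*$, which is larger than $\sqrt3$. So it exceeds $\sqrt3$ at a finite time, and this persists for small $\varepsilon C_+$. \qed

\section{Conclusions}

For $v_*<-1$, activation through the capacitance requires a minimal slope that depends neither on the recovery rate nor on the duration or range of the stimulus. If only the range is limited, the threshold is determined by one planar orbit. For slow recovery and $-\sqrt3<v_*<-1$, the two limitations combine into the explicit curve $C_+/C_-=\rho(w_*,q)$.

Some questions remain open. We have enclosed $r_c$ but have not computed it exactly, and we do not claim that $r_c=r_1$. The joint threshold for size and slope is identified only in the limit $\varepsilon C_+\to0$. The proofs also use the planar structure and the cubic nonlinearity, so they do not cover the Hodgkin--Huxley model.

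\appendix
\section{Classical theorems}

\begin{theorem}[Bony \cite{Bony}, Brezis \cite{Brezis}]\label{BB}
Let $\Phi$ be a locally Lipschitz vector field on an open set $U\subset\R^d$, and let $S$ be relatively closed in $U$. Suppose that $\Phi(z)\cdot\nu\le0$ whenever $z\in S$ and the open ball with center $z+\nu$ and radius $|\nu|$ is disjoint from $S$. Then a trajectory that starts in $S$ remains in $S$ as long as it remains in $U$.
\end{theorem}

If $\partial S$ consists of $C^1$ faces that meet in a $C^1$ way or along convex edges, it is enough to check the hypothesis in the relative interior of each face. Indeed, at an edge every such $\nu$ is a nonnegative combination of the outward normals of the adjacent faces.

\begin{theorem}[Poincar\'e--Bendixson and Brouwer; see \cite{Hale}]\label{PB}
Let $\Phi$ be a locally Lipschitz vector field on an open subset of $\R^2$. If a half-orbit stays in a compact subset of the domain that contains no zero of $\Phi$, then its limit set is a periodic orbit. If a closed Jordan domain contained in the domain of $\Phi$ is positively invariant, then it contains a zero of $\Phi$.
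\end{theorem}

\begin{theorem}[{Linear test; see \cite[Theorem 3.8]{Coron}}]\label{LT}
Let $\Phi(z,\lambda)$ be of class $C^1$ with $\Phi(\bar z,\bar\lambda)=0$. Suppose that the linearization of $dz/dt=\Phi(z,\lambda)$ at $(\bar z,\bar\lambda)$ is controllable. Then, for every $d>0$, the states that can be reached from $\bar z$ with measurable controls satisfying $|\lambda(t)-\bar\lambda|\le d$ form a neighborhood of $\bar z$.
\end{theorem}

\end{document}
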